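# Noise thresholds for vector alignment in the unitary and orthogonal groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The branch-cut aware Lie algebra method recovers a unitary or orthogonal $n\times n$ matrix exactly from noiseless pairs of vectors. We ask how much noise it tolerates, in the spectral norm, as $n$ grows. For arbitrary noise there is a sharp threshold, asymptotic to $\pi^2/(4\log n)$. Below it the method agrees with the polar factor to second order, with no spectral gap hypothesis and a constant independent of $n$. Above it the error can approach 2, the diameter of the group. Adding to the least squares matrix independent Gaussian entries of size $n^{-k}$, for any fixed $k\ge1$, moves the threshold to $\pi^2/(4\log\log n)$, which is again sharp. For the unitary group with isotropic inputs and purely complex Gaussian noise, the method is accurate with high probability up to a fixed noise level in every dimension. The last result follows from a dimension-free resolvent bound for all invariant subspaces of a normal matrix plus complex Gaussian noise.

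## 1. Introduction

A circuit on $q$ qubits is a unitary matrix of size $n=2^q$, and noisy measurements of its output states give a matrix which is only close to unitary. Sha [1] returns such a matrix to the group by negating its eigenvalues in the left half plane, taking a logarithm, projecting onto the Lie algebra, exponentiating, and undoing the negation. This **branch-cut aware method** is exact without noise. For isotropic inputs it agrees with the least squares solution to first order, provided that the true element has no eigenvalue on the imaginary axis. The second order remainder is not quantified in [1].

The eight-qubit experiment of [1] goes well beyond that analysis. The eigenvalues of its random circuit are about $0.02$ apart, and the larger of its two noise levels has spectral norm about $0.3$. The method nevertheless stays close to the least squares solution, at a distance quadratic in the noise. We ask whether this persists as qubits are added.

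It is plausible that it should, since the negation leaves every eigenvalue at least a right angle away from the branch cut. However, the eigenvalues of a large, nearly unitary matrix need not be close to those of its polar factor. The answer turns out to depend on how much of the noise is random (Table 1).

**Table 1.** Tolerated noise in the spectral norm as $n\to\infty$. The last two rows hold with probability tending to one.

| Noise in the least squares matrix | Groups | Tolerated level | Theorems |
|---|---|---|---|
| Arbitrary | $U(n)$, $O(n)$ | $\pi^2/(4\log n)$, sharp | 3.1, 3.2 |
| Arbitrary, plus independent Gaussian entries of size $n^{-k}$, $k\ge1$ fixed | $U(n)$, $O(n)$ | $\pi^2/(4\log\log n)$, sharp | 3.1, 3.2 |
| Independent, identically distributed complex Gaussian entries | $U(n)$ | a positive constant | 3.3 |

First, we recall the method and define the noise models (§2). Second, we state the accuracy and failure theorems (§3). Earlier work is compared in §4, and the proofs are in the Supplementary Material below.

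## 2. The Lie algebra method

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\rm ui}$ for any unitarily invariant norm, such as the Frobenius norm $\|\cdot\|_F$. The logarithm of a matrix is the principal one. Throughout, $n\ge3$.

### 2.1 Problem statement and algorithm

Let $G$ be $U(n)$ or $O(n)$, over the field $\mathbb F=\mathbb C$ or $\mathbb R$. The data are $X$, of full row rank, and $Y=g_\ast X+E$ with $g_\ast\in G$. The unconstrained least squares matrix is $g_0=YX^+=g_\ast+EX^+$.

Let $W$ be the invariant subspace of $g_0$ for its eigenvalues with negative real part, and let $P$ be the orthogonal projector onto $W$. For invertible $g_0$, the method of [1] returns
$$
\Phi(g_0)=r\exp\big(\operatorname{proj}\log(rg_0)\big),\qquad r=I-2P,\qquad \operatorname{proj}L=\tfrac12(L-L^\dagger). \tag{2.1}
$$
In the decomposition $W\oplus W^\perp$,
$$
g_0=\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix},\qquad rg_0=\begin{bmatrix}-T_{11}&-T_{12}\\0&T_{22}\end{bmatrix}, \tag{2.2}
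$$
so the eigenvalues of $rg_0$ lie in the closed right half plane. More generally, a **Schur block** of a matrix is either diagonal block in such a decomposition, for any invariant subspace.

Write the polar decomposition as
$$
g_0=ue^{S},\qquad u\in G,\quad S=S^\dagger,\qquad \varepsilon=\|S\|.
$$
The polar factor $u$ is the least squares solution over $G$ when the inputs are isotropic, that is, when $XX^\dagger$ is a multiple of $I$. We call $\varepsilon$ the **noise level**. If $\|g_0-g_\ast\|<1$, then $\varepsilon\le-\log(1-\|g_0-g_\ast\|)$. Also $\|u-g_\ast\|\le2\|g_0-g_\ast\|$, so the polar factor is accurate in every dimension.

> *The noise threshold problem.* How large can $\varepsilon$ be, as a function of $n$, if $\Phi(g_0)$ is to remain close to $u$?

### 2.2 Noise models

Let $Z$ have independent standard Gaussian entries over $\mathbb F$, with $\mathbb E|Z_{jk}|^2=1$, circularly symmetric in the complex case. We use the standard fact that $\|Z\|\le3\sqrt n$ except with probability exponentially small in $n$ [12]. We consider
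$$
g_0=B+\tau Z,\qquad 0\le\tau\le1, \tag{2.3}
$$
where $B$ is any deterministic matrix over $\mathbb F$. The matrix $B$ contains the true element and any systematic error. The term $\tau Z$ may come from the measurement, or it may be added on purpose. The **effective dimension** is
$$
N=\min\{n,\ \log(n/\tau)\},\qquad\text{with } N=n \text{ for }\tau=0.
$$
For $\tau=n^{-k}$ with $k$ fixed, $\log N\sim\log\log n$.

## 3. Behavior under noise

### 3.1 Accuracy below the threshold

**Theorem 3.1 (Uniform second order agreement).** *For every $0<c<\pi^2/4$ there are $\varepsilon_0,C>0$ with the following property, for all $n$, $B$ and $\tau$ in Eq. (2.3). Outside an event of probability at most $1/n$, which is empty when $\tau=0$, if $g_0$ is invertible and*
$$
\varepsilon\le\min\{\varepsilon_0,\ c/\log N\},
$$
*then for every unitarily invariant norm,*
$$
\|\Phi(g_0)-u\|_{\rm ui}\le C\,\varepsilon\,\|S\|_{\rm ui}. \tag{3.1}
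$$
*In particular, $\|\Phi(g_0)-u\|\le C\varepsilon^2$.*

Nothing is assumed about the location or spacing of the eigenvalues. The reflection $r$ may jump as $g_0$ varies, but the theorem bounds the resulting jump of the output by $O(\varepsilon^2)$.

The constant has a geometric origin. The resolvent of $rg_0$ can be very large only in a strip of half width about $\varepsilon$ around the unit circle. Its logarithm is $O(N)$ near the imaginary axis, and this excess decays by the factor $e^{-\pi y/(2\varepsilon)}$ over a length $y$ of the strip. The branch cut is at $y=\pi/2$.

### 3.2 Failure above the threshold

**Theorem 3.2 (Maximal error).** *Let $0<\theta\le\pi/2$ and $c>\pi(\pi-\theta)/2$, and let $0\le\tau\le1/n$. For all large $n$ there are $g_\ast\in G$ and $B$ such that $g_0=B+\tau Z$ has the following properties with probability $1-O(1/n)$, and surely when $\tau=0$.*

*(a) Every eigenvalue of $g_0$ has $|\arg\lambda|<\theta$, so that $r=I$.*

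*(b) Both $\varepsilon$ and $\|g_0-g_\ast\|$ are at most $c/\log N$.*

*(c) Both $\|\Phi(g_0)-g_\ast\|$ and $\|\Phi(g_0)-u\|$ are at least $2-O(1/\log N)$.*

*The implied constants depend only on $\theta$ and $c$.*

With $\theta=\pi/2$, Theorems 3.1 and 3.2 locate the threshold at $\pi^2/(4\log N)$ for all $\tau\le1/n$.

Smaller $\theta$ limits what a different choice of reflection can achieve. Any variant which takes $r=I$ whenever the eigenvalues lie in some fixed sector around the positive axis fails at noise level $\pi^2/(2\log N)$. Such a variant can therefore gain at most a factor of two.

### 3.3 Gaussian noise

When the inputs are isotropic and $E$ has independent, identically distributed complex Gaussian entries, so does $EX^+$. This is Eq. (2.3) with $B$ exactly unitary, and it is the model of the quantum circuit experiment in [1].

**Theorem 3.3 (Dimension-free accuracy).** *There are absolute constants $\sigma_0,C>0$ with the following property. Let $g_\ast\in U(n)$ and $0<\sigma\le\sigma_0$, and let $g_0=g_\ast+\sigma Z/\sqrt n$ with $Z$ complex. Then, with probability at least $1-C/n$, we have $\varepsilon\le4\sigma$ and Eq. (3.1) holds. In particular, $\|\Phi(g_0)-u\|\le16C\sigma^2$.*

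The hypothesis on $B$ is delicate. In Theorem 3.2 with $\tau=1/n$, a deviation of $B$ from the group of order $1/\log\log n$ already causes failure. The proof of Theorem 3.3 uses the exact normality of $g_\ast$ through the next result.

**Theorem 3.4 (Resolvents of Schur blocks).** *There is an absolute constant $C$ with the following property. Let $A$ be a normal $n\times n$ matrix with $\|A\|\le1$, let $1/n\le\sigma\le1$, and let $h=A+\sigma Z/\sqrt n$ with $Z$ complex. With probability at least $1-C/n$, every Schur block $T$ of $h$ satisfies*
$$
\|(z-T)^{-1}\|\le C(\sigma d)^{-21}
$$
*for all $n^{-1/6}\le d\le1$ and all $|z|\le3$ at distance at least $d$ from the spectrum of $T$.*

The bound holds simultaneously for all $2^n$ invariant subspaces of $h$. It also holds at points $z$ surrounded by the other eigenvalues of $h$, where the resolvent of $h$ itself is large. The reason is that a large resolvent of a Schur block produces an approximate Jordan chain of length two, and we show that $h$ has no sufficiently accurate chain of this kind.

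## 4. Discussion

Theorems 3.1 and 3.3 replace the first order statement of [1] for $U(n)$ and $O(n)$ by uniform estimates, in their respective noise models, and remove its hypothesis on the imaginary axis. Near the identity, second order agreement is also visible in the series of Munthe-Kaas, Quispel and Zanna [5] for the polar factors.

Loring [2] studied logarithms of nearly unitary matrices. He showed that symmetrizing a computed logarithm can fail when eigenvalues near $-1$ are coupled across the branch cut. For other algorithms, based on the diagonal of the Schur form, he proved error bounds which grow like $\sqrt n$. Theorem 3.2 uses the same kind of coupling, but between approximate eigenvectors, with no eigenvalue near the cut.

A factor $\log n$ is classical in related problems. Kahan [3] found it in the eigenvalue perturbation of nearly Hermitian matrices, and Mathias [4] determined the asymptotic norm of triangular truncation. The Toeplitz matrix in our example is the standard one from that subject. The strip estimate in §S1 is a classical Phragmén–Lindelöf argument. The new points are the sharp threshold for Eq. (2.1) and its dependence on the random part of the noise.

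Gaussian perturbations are known to give bounds polynomial in $n$ for inverses [6] and eigenvalue condition numbers [7]. Lemma S1.2 is a simple estimate of that type, and it uses integrability of a small power of the resolvent, as do Haagerup and Schultz [9]. Theorem 3.2 shows that such polynomial bounds alone cannot remove the factor $\log\log n$.

The closest result we know to Theorem 3.4 is the strong decomposability of the circular operator and other DT-operators, proved by Dykema and Haagerup [8] using triangular models. Theorem 3.4 is a quantitative statement for finite matrices with an arbitrary normal mean. Its proof passes through an inequality reminiscent of total paranormality, whose consequences for local spectra were studied by Laursen [10]. Comparisons of spherical integrals with determinants appear, for a different purpose, in the work of Maltsev and Osman [11].

The restriction to compact groups matters. In $Sp(2,\mathbb C)$, take $g_\ast=\operatorname{diag}(i,-i)$ and $g_0=\operatorname{diag}(i-s,-i)$ with any $s>0$. Then $W$ is a line on which the symplectic form vanishes, and the reflection of [1] is undefined.

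## 5. Conclusion

On $q$ qubits, the branch-cut aware method tolerates arbitrary noise up to order $1/q$ in the spectral norm. A tiny random perturbation improves this to order $1/\log q$, and both orders and their leading constants are sharp. For isotropic inputs and purely complex Gaussian noise, the tolerated level does not shrink with $q$.

Some questions remain. First, the constants in Theorems 3.3 and 3.4 are not optimized, and we do not claim that they cover the numerical noise levels of [1]. Second, Theorem 3.3 does not treat real noise or anisotropic inputs, for which Gaussian noise may also be harmless. Third, Theorem 3.2 concerns the spectral norm, and it leaves open the worst relative error in the Frobenius norm.

---

# Supplementary Material

We regard real matrices as complex ones. We use two standard facts. The logarithm of the norm of an analytic matrix function is subharmonic. For an $m\times m$ matrix $T$,
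$$
\|(z-T)^{-1}\|\le\frac{\|z-T\|^{m-1}}{|\det(z-T)|}. \tag{S.1}
$$

## S1. Proofs for Section 3.1

**Proposition S1.1.** *For every $0<c<\pi^2/4$ there are $d\in(0,1)$ and $\varepsilon_0,C>0$ with the following property. Let $T=Ve^S$, with $V$ unitary, $S$ Hermitian and $\|S\|\le\epsilon$, where $0<\epsilon\le\varepsilon_0$. Suppose that the eigenvalues of $T$ lie in the closed right half plane, and that*
$$
\log\|(z-T)^{-1}\|\le e^{c/\epsilon}\qquad\text{for }|z|\le3,\ \operatorname{Re}z\le-d. \tag{S.2}
$$
*Then $\|\exp(\operatorname{proj}\log T)-V\|_{\rm ui}\le C\|S\|\,\|S\|_{\rm ui}$.*

*Proof.* Choose $0<\delta<b<\pi/2$ and $0<\eta<1$, with $\delta\le1$, such that
$$
\frac{\pi(b-\delta)}{2(1+\eta)^2}\ge c,
$$
and put $d=e^{-1}\cos b$. All constants below depend only on these choices.

*The spectrum of $V$ avoids $-1$.* The function
$$
f(x+iy)=\log\|(e^{x+iy}+T)^{-1}\|
$$
is subharmonic near the rectangle $|x|\le1$, $|y|\le b$. By Eq. (S.2), it is at most $e^{c/\epsilon}$ on that rectangle.

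The singular values of $T$ lie in $[e^{-\epsilon},e^\epsilon]$, so $e^f\le e/(|x|-\epsilon)$ for $\epsilon<|x|\le1$. With $w=(1+\eta)\epsilon$ and $C_1=2e/\eta$, this gives
$$
f\le\log(C_1/|x|)\qquad\text{for }w\le|x|\le1.
$$
Put $k=\pi/(2(1+\eta)w)$. The harmonic function
$$
\log\frac{C_1}{w}+e^{c/\epsilon}\,\frac{\cos kx\,\cosh ky}{\cos kw\,\cosh kb}
$$
dominates $f$ on the boundary of $[-w,w]\times[-b,b]$, and hence inside. For $|y|\le\delta$,
$$
\frac{\cosh ky}{\cosh kb}\le2e^{-k(b-\delta)}\le2e^{-c/\epsilon}.
$$
Since $\cos kw$ is a positive constant, we obtain $f\le\log(C_2/|x|)$ for all $0<|x|\le1$ and $|y|\le\delta$.

Now let $|y|\le\delta/2$, and average over the circle of radius $\delta/2$ centered at $iy$. The mean of $\log|x|$ on this circle is $\log(\delta/4)$, so
$$
\|(e^{iy}+T)^{-1}\|\le4C_2/\delta.
$$
Since $\|T-V\|\le e^\epsilon-1$, the matrix $e^{iy}+V$ is invertible when $\varepsilon_0$ is small. Thus the spectrum of $V$ lies in the arc $|\arg z|\le\pi-\delta/2$.

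*The second order estimate.* Fix $\kappa>0$ and a contour in $\mathbb C\setminus(-\infty,0]$ which surrounds this arc at distance at least $2\kappa$. If $\|V'-V\|\le\kappa$, the contour surrounds the spectrum of $V'$, and the resolvents of $V$ and $V'$ are bounded on it by $1/\kappa$. Cauchy's formula and the resolvent identity then give
$$
\|\log V'-\log V\|_{\rm ui}\le C_3\|V'-V\|_{\rm ui}.
$$
We may assume $S\ne0$. Let $\rho=\log(1+\kappa)$ and take $\varepsilon_0<\rho$. The function $\ell(s)=\log(Ve^{sS})$ is analytic on the complex disc $|s|\le\rho/\|S\|$, where
$$
\|\ell(s)-\ell(0)\|_{\rm ui}\le C_3e^\rho|s|\,\|S\|_{\rm ui}.
$$
The function $\psi(s)=\frac12(\ell(s)+\ell(-s))-\ell(0)$ has a double zero at the origin. Schwarz's lemma therefore gives
$$
\|\psi(1)\|_{\rm ui}\le C_3e^\rho\rho^{-1}\|S\|\,\|S\|_{\rm ui}.
$$
Finally, $(T^\dagger)^{-1}=Ve^{-S}$ implies $\ell(1)^\dagger=-\ell(-1)$, so $\operatorname{proj}\log T=\log V+\psi(1)$. The claim follows because $\|e^{A}-e^{A'}\|_{\rm ui}\le\|A-A'\|_{\rm ui}$ for skew Hermitian $A$ and $A'$. ∎

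**Lemma S1.2.** *Let $g_0=B+\tau Z$ with $\tau>0$. With probability at least $1-1/n$, every Schur block $T$ of $g_0$ satisfies*
$$
\|(z-T)^{-1}\|\le5000\,n^{7/2}\tau^{-1}d^{-4}
$$
*for all $0<d\le1$ and all $|z|\le4$ at distance at least $d$ from the spectrum of $T$.*

*Proof.* Fix $\zeta\in\mathbb C$. Let $m_j$ be column $j$ of $\zeta-g_0$, and let $\nu_j$ be a unit vector orthogonal to the other columns and depending only on them. Row $j$ of $(\zeta-g_0)^{-1}$ has norm $1/|\nu_j^\dagger m_j|$.

Conditionally on $\nu_j$, either the real or the imaginary part of $\nu_j^\dagger m_j$ is Gaussian with variance at least $\tau^2/2$. Hence $\mathbb P(|\nu_j^\dagger m_j|\le s)\le2s/\tau$. A union bound over the rows gives
$$
\mathbb P\big(\|(\zeta-g_0)^{-1}\|>x\big)\le K/x,\qquad K=2n^{3/2}/\tau,
$$
so $\mathbb E\|(\zeta-g_0)^{-1}\|^{1/2}\le2\sqrt K$. By Markov's inequality, with probability at least $1-1/n$,
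$$
\int_{|\zeta|\le5}\|(\zeta-g_0)^{-1}\|^{1/2}\,d\,\mathrm{Area}\le50\pi n\sqrt K.
$$
The resolvent of $T$ is a diagonal block of that of $g_0$, so the square root of its norm obeys the same integral bound. This square root is subharmonic on the open disc of radius $d$ around $z$. The mean value inequality gives $\|(z-T)^{-1}\|^{1/2}\le50n\sqrt K/d^2$. ∎

*Proof of Theorem 3.1.* The case $S=0$ is immediate. Otherwise, fix $c<c'<\pi^2/4$ and take $d$ from Proposition S1.1 for $c'$. Let $T=rg_0=(ru)e^S$. We may assume $\|g_0\|\le3$.

For $|z|\le3$ and $\operatorname{Re}z\le-d$, Eq. (S.1) gives $\|(z-T)^{-1}\|\le(6/d)^n$. Also, by Eq. (2.2),
$$
\|(z-T)^{-1}\|\le R_1+R_2+3R_1R_2,\qquad R_1=\|(-z-T_{11})^{-1}\|,\quad R_2=\|(z-T_{22})^{-1}\|. \tag{S.3}
$$
When $\tau>0$, Lemma S1.2 bounds both $R_1$ and $R_2$. Taking the better of the two estimates, we find
$$
\log\|(z-T)^{-1}\|\le C_dN\le C_de^{c/\varepsilon}\le e^{c'/\varepsilon}
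$$
for small $\varepsilon_0$. Apply Proposition S1.1 with $V=ru$ and $\epsilon=\varepsilon$, and multiply by $r$. ∎

## S2. Proofs for Section 3.2

*Proof of Theorem 3.2.* Choose $0<\theta'<\theta$ and $0<\beta<1$ such that
$$
c'=\frac{\pi(\pi-\theta')}{2\beta}<c.
$$
Since $\tau\le1/n$, we have $N\to\infty$ with $n$. Put $m=\lfloor N/\log N\rfloor$. Then $\log m\sim\log N$, and $4m\le n$ for large $n$.

*An approximate eigenvector on the branch cut.* Let $J$ be the $m\times m$ upper shift, and set
$$
A=\sum_{k=1}^{m-1}\frac{J^k}{k},\qquad K=i\Big(\theta'I+\frac{\pi-\theta'}{\beta\log m}A\Big).
$$
Hilbert's inequality [13] states that $\|A-A^T\|\le\pi$. Hence the Hermitian part of $K$ has norm at most $\epsilon_1=c'/\log m$, and $\|e^{sK}\|\le e^{|s|\epsilon_1}$ for real $s$.

Let $\rho=1-m^{-\beta}$, and let $x$ be the unit vector proportional to $(1,\rho,\dots,\rho^{m-1})^T$. Then $\|(J-\rho)x\|\le\rho^m$, so $\|(J^k-\rho^k)x\|\le k\rho^m$. Moreover,
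$$
\sum_{k\ge1}\frac{\rho^k}{k}=\beta\log m,\qquad \sum_{k\ge m}\frac{\rho^k}{k}\le\rho^m.
$$
Therefore $\|Ax-(\beta\log m)x\|\le(m+1)e^{-m^{1-\beta}}$, and
$$
\xi=\|Kx-i\pi x\|=o(\epsilon_1).
$$
Duhamel's formula gives $e^{sK}x=e^{i\pi s}x+O(\xi)$ for $0\le s\le1$.

*Coupling the two sides of the cut.* Define
$$
L=\begin{bmatrix}K&2\sqrt3\,\pi\,xx^\dagger\\0&K^\dagger\end{bmatrix}.
$$
Its eigenvalues are $\pm i\theta'$, so $L$ is the principal logarithm of $e^L$. The diagonal blocks of $e^L$ are $e^K$ and $e^{K^\dagger}$. Its upper right block is
$$
2\sqrt3\,\pi\int_0^1(e^{(1-s)K}x)(e^{sK}x)^\dagger\,ds
=2\sqrt3\,\pi\,xx^\dagger\int_0^1e^{i\pi(1-2s)}\,ds+O(\xi)=O(\xi).
$$
Thus the singular values of $e^L$ lie within $o(\epsilon_1)$ of $[e^{-\epsilon_1},e^{\epsilon_1}]$.

Let $Q=\left[\begin{smallmatrix}x&0\\0&x\end{smallmatrix}\right]$, a $2m\times2$ isometry. Since $(\operatorname{proj}K)x=i\pi x+O(\epsilon_1)$ and $\operatorname{proj}K^\dagger=-\operatorname{proj}K$,
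$$
(\operatorname{proj}L)Q=Q\Omega+O(\epsilon_1),\qquad \Omega=\pi\begin{bmatrix}i&\sqrt3\\-\sqrt3&-i\end{bmatrix}.
$$
We have $\Omega^2=-4\pi^2I$, so $e^\Omega=I$. Both $\Omega$ and $\operatorname{proj}L$ are skew Hermitian, and Duhamel's formula gives $\exp(\operatorname{proj}L)Q=Q+O(\epsilon_1)$. For the first column $v$ of $Q$,
$$
\exp(\operatorname{proj}L)v=v+O(\epsilon_1),\qquad e^Lv=-v+O(\xi). \tag{S.4}
$$

*Embedding in dimension $n$.* Let $B$ be the direct sum of $I_{n-4m}$ and the real $4m\times4m$ form of $e^L$. That real form is unitarily similar to $e^L\oplus\overline{e^L}$. Let $g_\ast$ be the polar factor of $B$, which lies in $O(n)\subset U(n)$.

The eigenvalues of $B$ belong to $\{1,e^{\pm i\theta'}\}$. Its noise level and $\|B-g_\ast\|$ are at most $(1+o(1))c'/\log N$. By Eq. (S.4), $\|\Phi(B)-B\|\ge2-O(1/\log N)$. This proves the theorem for $\tau=0$.

*Adding the random part.* Take three fixed disjoint closed discs, centered at $1$ and $e^{\pm i\theta'}$, inside the sector $|\arg z|<\theta$. Apply Eq. (S.1) to the block of size $4m$. It shows that $\|(z-B)^{-1}\|\le C^m$ for all $|z|\le3$ outside the interiors of these discs.

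With probability $1-O(1/n)$,
$$
\|\tau Z\|\le3\tau\sqrt n\le3(\tau/n)^{1/4}\le3e^{-N/4},
$$
where we used $\tau\le1/n$. Since $m=o(N)$, the eigenvalues of $g_0$ remain in the discs, which proves (a). Cauchy's formula gives
$$
\|\log g_0-\log B\|=O(C^{2m}e^{-N/4})=O(e^{-N/5}).
$$
Hence $g_0$ and $\Phi(g_0)$ differ from $B$ and $\Phi(B)$ by $o(1/\log N)$. This proves (b), and (c) follows because $u$ and $g_\ast$ are both within $O(1/\log N)$ of $g_0$. ∎

## S3. Proofs for Section 3.3

In this section $Z$ is complex.

### S3.1 Approximate Jordan chains

**Lemma S3.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $M$ be a normal $n\times n$ matrix with $\|M\|\le5$, let $0<\sigma\le1$ and $0<t\le16$, and put*
$$
H=M+\sigma Z/\sqrt n,\qquad \rho=c_1\sigma^2t^4.
$$
*The probability that there are orthonormal vectors $q_1,q_2$ with*
$$
\|Hq_1\|+\|Hq_2-tq_1\|\le\sigma^2\rho^5/6 \tag{S.5}
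$$
*is at most $2\rho^{-2/3}e^{-c_2nt^4}$.*

*Proof.* By unitary invariance we may take $M=\operatorname{diag}(b_1,\dots,b_n)$. We take $c_1$ small enough that $\rho\le1/2$. The constants $C$ and $c_0$ below are absolute and do not depend on $c_1$. Put
$$
\lambda=\sigma\rho,\qquad \kappa=\lambda^2\rho,\qquad \eta=\kappa\rho/6,\qquad v=\sigma^2(1+2\rho).
$$
The right side of Eq. (S.5) is then $\eta\rho$.

For an $n\times2$ matrix $Q$, define
$$
\mathcal LQ=HQ-QJ_t,\qquad J_t=\begin{bmatrix}0&t\\0&0\end{bmatrix}.
$$
Let $\mathcal S=\{Q:\|Q^\dagger Q-I\|\le\rho\}$. We compare the two random quantities
$$
D=\det(H^\dagger H+\lambda^2),\qquad
\mathcal I=\Big(\frac n{\pi\eta^2}\Big)^{2n}\int_{\mathcal S}e^{-n\|\mathcal LQ\|_F^2/\eta^2}\,dQ,
$$
where $dQ$ is Lebesgue measure. Both will be measured against
$$
\Psi=\max_{p\ge0}\ e^{-np/v}\prod_{i=1}^n(|b_i|^2+p)>0.
$$
The logarithmic derivative in $p$ is at most $n/p-n/v$, so the maximum is attained at some $p\le v$. We fix this $p$.

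*The mean of $D$.* Distinct minors of $Z$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. Expanding in minors therefore gives, for any fixed matrix $F$ and $s>0$,
$$
\mathbb E\big|\det(F+\sqrt{s/n}\,Z)\big|^2=\int_0^\infty\det(F^\dagger F+sx/n)\,e^{-x}\,dx. \tag{S.6}
$$
Apply this conditionally on $H$, with $F=H$, $s=\sigma^2\rho$ and an independent copy of $Z$. The part $x\ge n\rho$ of the integral is at least $e^{-n\rho}D$.

Now average over $H$. The two Gaussian terms combine, so the left side is given by Eq. (S.6) with $F=M$ and $s=\sigma^2(1+\rho)$. Hence
$$
\mathbb ED\le e^{n\rho}\,\Psi\int_0^\infty\exp\Big(\frac{1+\rho}{1+2\rho}x-x\Big)dx\le2\rho^{-1}e^{n\rho}\Psi. \tag{S.7}
$$

*The mean of $\mathcal I$.* For a row vector $y\in\mathbb C^2$, let
$$
f_\Sigma(y)=\frac{n^2}{\pi^2\det\Sigma}\,e^{-ny\Sigma^{-1}y^\dagger},
$$
the complex Gaussian density with covariance $\Sigma/n$. The integrand of $\mathcal I$, including its prefactor, is the product of $f_{\eta^2I}$ over the rows of $\mathcal LQ$.

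Let $x_i$ be the rows of $Q$. The rows of $\mathcal LQ$ are independent Gaussians with means $x_i(b_i-J_t)$ and covariance $\sigma^2Q^\dagger Q/n$. By convolution,
$$
\mathbb E\mathcal I=\int_{\mathcal S}\prod_i f_\Sigma\big(x_i(b_i-J_t)\big)\,dQ,\qquad \Sigma=\eta^2I+\sigma^2Q^\dagger Q.
$$
On $\mathcal S$ we have $\sigma^2(1-\rho)I\le\Sigma\le vI$, so $f_\Sigma\le e^{C\rho}f_{vI}$.

Set $\Pi=\operatorname{diag}(p-t^2/2,\ p+t^2/2)$. On $\mathcal S$,
$$
\sum_ix_i\Pi x_i^\dagger=\operatorname{tr}(\Pi Q^\dagger Q)\le2p+C\rho.
$$
We may therefore insert the factor $\exp\big(\frac nv(2p+C\rho-\sum_ix_i\Pi x_i^\dagger)\big)\ge1$ and extend the integral to all $Q$. It then splits into Gaussian integrals over the rows, with matrices
$$
(b_i-J_t)(b_i-J_t)^\dagger+\Pi=
\begin{bmatrix}|b_i|^2+p+t^2/2&-t\bar b_i\\-tb_i&|b_i|^2+p+t^2/2\end{bmatrix}.
$$
Each is positive definite, with determinant
$$
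(|b_i|^2+p)^2+t^2p+t^4/4\ \ge\ (|b_i|^2+p)^2e^{c_0t^4}.
$$
Here $c_0>0$ is absolute because $b_i$, $p$ and $t$ are bounded. Each row integral equals the reciprocal of this determinant, so
$$
\mathbb E\mathcal I\le\Psi^{-2}\exp\big(Cn\rho/\sigma^2-c_0nt^4\big). \tag{S.8}
$$

*A chain makes $\mathcal ID^2$ large.* Suppose that Eq. (S.5) holds, and put $Q_0=[q_1\ q_2]$. Then $\|\mathcal LQ_0\|_F\le\eta\rho$, and $Q_0+\Xi\in\mathcal S$ whenever $\|\Xi\|_F\le\rho/3$. Averaging over $\pm\Xi$ replaces the cross term in the exponent by a hyperbolic cosine, which is at least one. Thus
$$
\mathcal I\ge e^{-n\rho^2}\Big(\frac n{\pi\eta^2}\Big)^{2n}\int_{\|\Xi\|_F\le\rho/3}e^{-n(\|\mathcal L\Xi\|_F^2+\kappa^2\|\Xi\|_F^2)/\eta^2}\,d\Xi.
$$
Over all $\Xi$, this Gaussian weight with its prefactor has total mass $\det(\mathcal L^\dagger\mathcal L+\kappa^2)^{-1}$. After normalization, the mean of $\|\Xi\|_F^2$ is at most $2\eta^2/\kappa^2=\rho^2/18$. By Markov's inequality the ball carries at least half of the mass, so
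$$
\mathcal I\ge\tfrac12e^{-n\rho^2}\det(\mathcal L^\dagger\mathcal L+\kappa^2)^{-1}. \tag{S.9}
$$

It remains to compare this determinant with $D^2$. On stacked columns,
$$
\mathcal L=\begin{bmatrix}H&0\\-tI&H\end{bmatrix}.
$$
Put $\Delta=\operatorname{diag}(I,\lambda\rho I)$ and $\mathcal K=\Delta\mathcal L\Delta^{-1}$. Then $\kappa^2\Delta^{-2}\le\lambda^2I$ and $\Delta\le I$. Using $\det(F^\dagger F+\lambda^2)=\det(FF^\dagger+\lambda^2)$ with $F=\Delta^{-1}\mathcal K$, we get
$$
\begin{aligned}
\det(\mathcal L^\dagger\mathcal L+\kappa^2)
&=\det(\Delta^2)\det(\mathcal K^\dagger\Delta^{-2}\mathcal K+\kappa^2\Delta^{-2})\\
&\le\det(\Delta^2)\det(\Delta^{-1}\mathcal K\mathcal K^\dagger\Delta^{-1}+\lambda^2)\\
&=\det(\mathcal K\mathcal K^\dagger+\lambda^2\Delta^2)\le\det(\mathcal K\mathcal K^\dagger+\lambda^2).
\end{aligned}
$$
The singular values of $\mathcal K$ differ from those of $H\oplus H$ by at most $t\lambda\rho$. The last determinant is therefore at most $D^2(1+t\rho)^{4n}$. With Eq. (S.9), this shows that Eq. (S.5) implies
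$$
\mathcal ID^2\ge\tfrac12e^{-Cn\rho}.
$$

*The probability.* Hölder's inequality gives $\mathbb E(\mathcal ID^2)^{1/3}\le(\mathbb E\mathcal I)^{1/3}(\mathbb ED)^{2/3}$. By Markov's inequality and Eqs. (S.7) and (S.8), the cube of the probability in the lemma is at most
$$
8\rho^{-2}\exp\big(Cn\rho/\sigma^2-c_0nt^4\big).
$$
Choosing $c_1\le c_0/(2C)$ proves the lemma with $c_2=c_0/6$. ∎

### S3.2 From chains to resolvents

*Proof of Theorem 3.4.* By enlarging $C$, we may assume that $n$ exceeds any fixed absolute constant. The second Schur block of $h$ is the adjoint of a restriction of $h^\dagger$, which is a matrix of the same kind. It therefore suffices to treat restrictions $T=h|_W$ to invariant subspaces.

*Excluding all chains at once.* Apply Lemma S3.1 to $z-h$ at the points of a net of mesh $n^{-17}$ in
$$
\{|z|\le4\}\times\{n^{-1/5}\le t\le16\}.
$$
The net has polynomially many points, and at each the probability is $O(n^2e^{-c_2n^{1/5}})$.

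The right side of Eq. (S.5) is a constant times $\sigma^{12}t^{20}$, hence at least a constant times $n^{-16}$. Moving to a neighboring net point, with $t$ rounded upward, changes the left side by at most $3n^{-17}$. Thus, with probability $1-O(1/n)$,
$$
\|(z-h)q_1\|+\|(z-h)q_2-tq_1\|\ge c_3(\sigma t)^{20} \tag{S.10}
$$
for all such $z$ and $t$ and all orthonormal $q_1,q_2$. We also assume that $\|h\|\le4$ and that the conclusion of Lemma S1.2 holds. The rest of the proof is deterministic.

*A slowly varying resolvent is small.* Write $R(z)=(z-T)^{-1}$. We claim that, for $|z|\le4$ outside the spectrum of $T$ and $1\le L\le n^{1/5}$,
$$
\|R(z)^2\|\le L\|R(z)\|\quad\Longrightarrow\quad\|R(z)\|\le C\sigma^{-20}L^{21}. \tag{S.11}
$$
Let $a=\|R(z)\|$. We may assume $a>2L$. Choose a unit vector $w\in W$ with $\|R(z)w\|=a$, and put $q_1=R(z)w/a$. Then $(z-h)q_1=w/a$ and $\|R(z)q_1\|\le L$.

Write $R(z)q_1=\beta q_1+\ell q_2$, where $q_2$ is a unit vector orthogonal to $q_1$ and $\ell\ge0$. Both $|\beta|$ and $\ell$ are at most $L$. Applying $z-h$ gives
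$$
q_1=\beta w/a+\ell\,(z-h)q_2.
$$
Since $|\beta|/a<1/2$ and $\|z-h\|\le8$, we have $\ell\ge1/16$. With $t=1/\ell\in[1/L,16]$, the left side of Eq. (S.10) equals $(1+t|\beta|)/a\le17L/a$. Hence $17L/a\ge c_3(\sigma/L)^{20}$, which proves the claim.

*Finding a point of slow variation.* We use the argument of Borel's growth lemma. Let $z_0$ and $d$ be as in the theorem, and put
$$
m(s)=\max_{|z-z_0|\le s}\|R(z)\|,\qquad s_j=\frac d2\cdot\frac j{j+1}.
$$
We have $m(0)\ge1/8$. Lemma S1.2, with $\tau=\sigma/\sqrt n\ge n^{-3/2}$, gives $m(d/2)\le Cn^6$. There is therefore a first $j\ge0$ with $m(s_{j+1})\le2m(s_j)$. It satisfies
$$
2^jm(0)\le m(s_j),\qquad j\le C\log n.
$$
At a point $z$ where $m(s_j)$ is attained, Cauchy's estimate gives
$$
\|R(z)^2\|=\|R'(z)\|\le\frac{m(s_{j+1})}{s_{j+1}-s_j}\le L\|R(z)\|,\qquad L=\frac{4(j+1)(j+2)}d.
$$
Since $d\ge n^{-1/6}$, we have $L\le n^{1/5}$ for large $n$. By Eq. (S.11),
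$$
\|R(z_0)\|=m(0)\le C\,2^{-j}\sigma^{-20}L^{21}\le C'(\sigma d)^{-21},
$$
because $2^{-j}(j+2)^{42}$ is bounded. ∎

*Proof of Theorem 3.3.* We may again assume that $n$ is large. With probability $1-O(1/n)$ we have $\|g_0-g_\ast\|\le3\sigma$, and then $\varepsilon\le4\sigma$ if $\sigma_0\le1/10$.

If $\sigma\le1/n$, then $\varepsilon\log n\le4\sigma\log(1/\sigma)\le1$ for small $\sigma_0$. The deterministic case of Theorem 3.1, with $c=1$, applies to $g_0$.

If $\sigma>1/n$, take $d$ from Proposition S1.1 for $c=1$. For large $n$ we have $d\ge n^{-1/6}$. Theorem 3.4 and Eq. (S.3) give, with probability $1-O(1/n)$,
$$
\log\|(z-rg_0)^{-1}\|\le C\log(1/\sigma)\le e^{1/(4\sigma)}
$$
for all $|z|\le3$ with $\operatorname{Re}z\le-d$, provided that $\sigma_0$ is small. Proposition S1.1, with $\epsilon=4\sigma$ and $V=ru$, yields Eq. (3.1). ∎
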